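\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Perf}{\mathtt{Perf}}
\newcommand{\IncExc}{\texttt{IncExc}}
\newcommand{\TreeFit}{\texttt{TreeFit}}
\newcommand{\eps}{\epsilon}

\title{Ranked bandits in metric spaces:\\ sharp expressiveness and learning beyond $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slivkins, Radlinski and Gollapudi modeled the learning of diverse $k$-slot rankings as a bandit problem on a metric space of covering dimension $d$. They proved that Bayesian tree networks fit this model after the metric is stretched by a factor that grows as click probabilities shrink. Their algorithms reach a $1-1/e$ fraction of the optimum with error $\tilde O(T^{-1/(kd+2)})$ or $\tilde O(T^{-1/(d+2)})$ after $T$ rounds. We improve both results. The stretch is reduced to the constant $3$, which is sharp. For tree networks with $k\ge4$ and $d\ge 1$, a polynomial-time algorithm reaches the \emph{exact} optimum with error $\tilde O(k^3T^{-1/(d+2)})$, and this exponent is optimal. For arbitrary instances we reach a $1-\eta$ fraction of the optimum with error $\tilde O(T^{-1/(jd+1)})$, where $j=O(\sqrt{k\log(1/\eta)})$. Reaching the optimum, or even the greedy optimum, on arbitrary instances requires error $\Omega(T^{-1/(kd+2)})$.
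\end{abstract}

\section{Introduction}

A search engine that can show $k$ results would like each user to find at least one of them relevant. Users differ, so the best list is a diverse one, and it has to be learned from clicks. This is the \emph{ranked bandit} problem of \citet{RKJ}. To handle large collections, \citet{SRG} placed the documents in a metric space and required that nearby documents have similar click probabilities, also among the users who reject any given set of documents.

They supported this model with two kinds of theorems. The \emph{expressiveness} theorem says that a natural family of user distributions, generated by mutations along a tree, meets the requirement once distances are multiplied by up to $3/\alpha$. Here $\alpha$ is the smallest click probability. The \emph{scalability} theorems give algorithms whose click rate approaches $(1-1/e)\,\OPT$ at a speed governed by the covering dimension $d$. The error after $T$ rounds is $\tilde O(T^{-1/(kd+2)})$ for their contextual algorithm, and $\tilde O(T^{-1/(d+2)})$ for a ranked version of \texttt{EXP3} on a grid. They conjectured that a stronger benchmark, the greedy optimum, can be approached without the factor $k$ in the dimension.

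To our knowledge, later work yields only two kinds of guarantees here. Submodular bandit algorithms, run on a net, give ratio $1-1/e$ with dimension $d$. Treating each list as an arm of a Lipschitz bandit gives ratio $1$ with dimension $kd$.

\xhdr{Our contributions.}
First, we remove the dependence on $\alpha$ from the expressiveness theorem. The stretch $3$ always suffices, and no smaller constant does (Theorem~\ref{thm:expr}).

Second, on all instances of the model, we raise the ratio from $1-1/e$ to any $1-\eta$, while lowering the dimension from $kd$ to $O(\sqrt{k\log(1/\eta)})\,d$ (Theorem~\ref{thm:general}). This improves both the ratio and the exponent proved for the contextual algorithm.

Third, on tree networks, we obtain ratio $1$ and dimension $d$ together, in polynomial time (Theorem~\ref{thm:tree}). This is the most involved result. The algorithm learns the value of every list from a family of document triples whose covering dimension is only $d$. It measures these triples cheaply by showing similar documents one above the other, so that the lower one is rarely clicked and the observations have small variance.

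Finally, we prove lower bounds (Theorem~\ref{thm:lower}). The exponent for tree networks is optimal. On general instances the dimension $kd$ is unavoidable for the greedy benchmark, so the conjecture above fails as a worst-case statement. The dimension needed for ratio $1-\eta$ must grow as $\eta\to0$, although here our bounds do not match.

\xhdr{Map of the paper.}
Section~\ref{sec:related} reviews related work and Section~\ref{sec:model} recalls the model. Expressiveness is treated in Section~\ref{sec:expr}. The algorithms are described in Section~\ref{sec:algs} and their guarantees in Section~\ref{sec:guar}. The two longer proofs are deferred to Sections~\ref{sec:pf-tree} and~\ref{sec:pf-lower}.

\section{Related work}\label{sec:related}

\xhdr{Ranked and submodular bandits.}
The benchmark $(1-1/e)\,\OPT$ comes from \citet{RKJ} and \citet{SG}. With $n$ documents, regret $\tilde O(\sqrt{knT})$ against it is known for a class that includes coverage functions \citep{PRVC}, and $\tilde O(k\sqrt{nT})$ for all monotone submodular functions \citep{NT}. For general submodular functions, any constant ratio above $1-1/e$ needs exponentially many queries in $k$ \citep{NW}. \citet{TJJ} study a noise-robust greedy benchmark, and point out that near-ties obstruct learning the exact greedy solution. The exact optimum is the usual benchmark when the relevance of different documents is independent \citep{KSWA,VSSS}. For dependent relevance, \citet{SJR} show that a best $k$-set can be hidden by limited independence. Two of our lower bounds adapt this idea to metric spaces, with the usual choice of scale from Lipschitz bandits \citep{KSU}.

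\xhdr{Approximate inclusion--exclusion.}
\citet{LN} and \citet{KLS} showed that the probability of a union of $k$ events is nearly determined by the intersections of about $\sqrt k$ of them. This is the idea behind Theorem~\ref{thm:general}.

\xhdr{Latent tree models.}
Triples of leaves identify a nondegenerate Markov model on a tree \citep{Chang}, and two-state models are learnable in polynomial time from samples of all leaves \citep{CGG}. \citet{CDDK} bound the distance between two symmetric models (all means $1/2$) linearly by the errors in pairwise correlations, and fit such models by linear programming. Lemma~\ref{lm:local} and our fitting step are counterparts for unequal means. We use moment coordinates close to those of \citet{ZS}, and a cyclic ordering of leaves as in the encoding of tree metrics by \citet{CDS}. Our variance reduction is an instance of multilevel Monte Carlo \citep{Giles}.

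\section{Problem formalization}\label{sec:model}

\xhdr{Ranked bandits.}
Let $(X,D)$ be a known finite metric space of documents. A user is a vector $\pi\in\{0,1\}^X$, drawn independently in each round from an unknown distribution $\PP$. The algorithm shows a list of $k$ documents and observes a click on the first $x$ with $\pi(x)=1$, if there is one. Shorter lists and repetitions are allowed, since one can drop repetitions, pad at the bottom, and ignore clicks on the padding.

Let $Z_S$ be the event that $\pi$ vanishes on $S$, and write $S+x$ for $S\cup\{x\}$. Put
\[
F(S)=\Pr[Z_S],\qquad f(S)=1-F(S),\qquad \OPT=\max_{|S|\le k}f(S).
\]
The horizon $T\ge2$ is known, and $\Perf$ denotes the expected number of clicks divided by $T$. A \emph{greedy ranking} fills the slots in order, each time maximizing the increase in $f$. If it is unique, its value is the \emph{greedy optimum}.

\xhdr{Covering dimension.}
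Call $(X,D)$ a \emph{$(c,d)$-space} if for each $r\in(0,1]$ it is covered by at most $c\,r^{-d}$ closed balls of radius $r$. An \emph{$r$-net} is a maximal subset with pairwise distances greater than $r$. It has at most $c\,(2/r)^d$ points, and every document is within $r$ of it.

\xhdr{Document similarity.}
Let $\mu(x)=\E[\pi(x)]$ and $\mu(x|Z_S)=\E[\pi(x)\,|\,Z_S]$. Following \citet{SRG}, $\PP$ is \emph{conditionally L-continuous} w.r.t.\ $D$ if
$|\mu(x|Z_S)-\mu(y|Z_S)|\le D(x,y)$ for all $x,y$ and all $S$ with $F(S)>0$. It is \emph{conditionally L-correlated} if the same bound holds for $\Pr[\pi(x)\ne\pi(y)\,|\,Z_S]$. An \emph{instance} is a triple $(X,D,\PP)$ with $\PP$ conditionally L-continuous w.r.t.\ $D$. The inequality in the next lemma is from their Section~3.2.

\begin{lemma}\label{lm:swap}
Let $\PP$ be conditionally L-continuous w.r.t.\ $\lambda D$, and let $p(B,x,y)$ be the probability that the last entry of the list $(B,x,y)$ is clicked. Then $p(B,x,y)\le\lambda D(x,y)$ and
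\[
F(B+x)-F(B+y)=p(B,x,y)-p(B,y,x).
\]
In particular, $|F(B+x)-F(B+y)|\le \lambda D(x,y)$.
\end{lemma}
\begin{proof}
The identity holds because $p(B,x,y)=F(B+x)-F(B+x+y)$. If this quantity is nonzero, it is at most $\mu(y|Z_{B+x})$, while $\mu(x|Z_{B+x})=0$.
\end{proof}

\section{Expressiveness of the model: sharp constants}\label{sec:expr}

Fix a finite rooted tree with positive edge lengths, node set $V$, leaf set $X$ and path metric $D$. Let $\mu:V\to(0,\frac12]$ satisfy $|\mu(u)-\mu(v)|\le D(u,v)$. A \emph{tree network} draws the bit of the root with the mean given by $\mu$. Then each node $u$ copies the bit $b$ of its parent $v$, flipping it with probability $q_b(u)$. We require
\begin{align}
\mu(u)&=(1-\mu(v))\,q_0(u)+\mu(v)\,(1-q_1(u)),\label{eq:mean}\\
q_0(u)+q_1(u)&\le\min\big(1,\;D(u,v)/\mu(v)\big).\label{eq:small}
\end{align}
The network has \emph{floor} $\alpha$ if $\mu\ge\alpha$ on $V$. For such networks, \citet[Section~4.1]{SRG} prove conditional L-correlation w.r.t.
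\begin{equation}\label{eq:old}
3\,D(x,y)\,\min\Big(\tfrac1\alpha,\ \tfrac{3}{\mu(x)+\mu(y)}\Big).
\end{equation}
The stretch in \eqref{eq:old} is at least $6$, and can be as large as $3/\alpha$.

\begin{theorem}\label{thm:expr}
Every tree network is conditionally L-correlated w.r.t.\ $3D$ and conditionally L-continuous w.r.t.\ $2D$. Neither constant can be reduced. Moreover, for all documents $x,y$, the difference $\mu(x|Z_S)-\mu(y|Z_S)$ is maximized by $S=\{y\}$.
\end{theorem}

\noindent{\bf Remark.}
The bound $q_0+q_1\le1$ is not in the statement of \citet{SRG}, but their proof (Section~10) uses the stronger bound $q_0,q_1\le\frac12$. Some such condition is needed for either theorem. Take $\mu\equiv\frac12$ and a root with three leaves: $x$ and $y$ at distance $\ell$ with $q_0=q_1=\ell$, and $w$ at distance $1$ with $q_0=q_1=1$. Then $D(x,y)=2\ell$, but $\Pr[\pi(x)\neq\pi(y)\,|\,Z_{\{w,y\}}]=1-\ell$.

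\begin{proof}
By \eqref{eq:mean} and \eqref{eq:small} we have $q_0(u)\le\mu(u)\le\frac12$, so every event $Z_S$ has positive probability. For nodes $x,y$ let $\lambda(x,y)=\Pr[\pi(x)=1\,|\,\pi(y)=0]$.

We first remove the conditioning on $Z_S$. The inequality of \citet{FKG} states that if a distribution $\nu$ on $\{0,1\}^V$ satisfies $\nu(\pi\vee\pi')\,\nu(\pi\wedge\pi')\ge\nu(\pi)\,\nu(\pi')$ for all $\pi,\pi'$, then an increasing event and a decreasing event are non-positively correlated. The law of the network given $\pi(y)=0$ is a product of one-bit factors and edge factors. Each factor satisfies the hypothesis: for an edge it reads $(1-q_0)(1-q_1)\ge q_0q_1$, which is $q_0+q_1\le1$. Since $Z_S$ is decreasing,
\begin{equation}\label{eq:fkg}
\mu(x|Z_S)-\mu(y|Z_S)\le\Pr[\pi(x)=1,\ \pi(y)=0\,|\,Z_S]\le\mu(x|Z_{S+y})\le\lambda(x,y).
\end{equation}
Equality holds for $S=\{y\}$, which proves the last assertion.

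Next, let $y=u_0,\dots,u_m=x$ be the path from $y$ to $x$. If $\pi(y)=0$ and $\pi(x)=1$, then some step goes from $0$ to $1$. The bits along the path form a Markov chain, so
\begin{equation}\label{eq:path}
\lambda(x,y)\le\textstyle\sum_i\lambda(u_i,u_{i-1}).
\end{equation}

Now consider one edge, with parent $v$ and child $u$. Put $s=\mu(v)(q_0+q_1)$ and $\Delta=\mu(u)-\mu(v)$. Then $s$ and $|\Delta|$ are at most $D(u,v)$, and $s\le\mu(v)$. From \eqref{eq:mean},
\[
\lambda(u,v)=q_0=s+\Delta,\qquad
\lambda(v,u)=\frac{\mu(v)\,q_1}{1-\mu(u)}=s-\beta\Delta,\qquad
\text{where }\beta=\frac{\mu(v)-s}{1-\mu(u)}\in[0,1].
\]
Each of the two is at most $2D(u,v)$, and their sum $2s+(1-\beta)\Delta$ is at most $3D(u,v)$. Both upper bounds follow by applying \eqref{eq:fkg} and \eqref{eq:path} to $(x,y)$ and to $(y,x)$.

For sharpness, let the root have mean $\ell$ and two leaves. The leaf $y$ is an exact copy of the root, at distance $\ell^2$. The leaf $x$ is at distance $\ell$, with $q_0=2\ell$ and $q_1=1-2\ell$. Then $D(x,y)=\ell+\ell^2$, $\mu(x|Z_{\{y\}})=2\ell$ and $\Pr[\pi(x)\ne\pi(y)]=3\ell-4\ell^2$. Let $\ell\to0$.
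\end{proof}

\section{New approach: learning long lists from short ones}\label{sec:algs}

Both algorithms first show short lists, then infer the value of every candidate list of length $k$, and show the best one in all remaining rounds.

\subsection{\IncExc: an algorithm for arbitrary instances}

Fix $\eta\in(0,1/e]$. For each $\gamma\in(0,\frac13]$ there is a univariate polynomial of degree $O(\sqrt{k\log(1/\gamma)})$, and at most $k$, that is within $\gamma$ of $0$ at $0$ and within $\gamma$ of $1$ at $1,\dots,k$ \citep{BCWZ,deWolf}. Take $\gamma=\eta/16$, subtract the value at $0$, and divide by $1+2\gamma$. This gives a polynomial $\phi$ of degree
\begin{equation}\label{eq:j}
j\le\min\big(k,\ O(\sqrt{k\log(1/\eta)})\big)
\end{equation}
with $\phi(0)=0$ and $1-\eta/4\le\phi(i)\le1$ for $i=1,\dots,k$. For $|S|\le k$, expand
\begin{equation}\label{eq:expand}
\phi\Big(\sum_{x\in S}\pi(x)\Big)=\sum_{B\subseteq S,\ |B|\le j}a_{S,B}\prod_{x\in B}(1-\pi(x)).
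\end{equation}
Set
\[
u=\Big(\frac{48\log(2T^2)}{\eta^2T}\Big)^{1/(jd+1)},\qquad r=2(9ck^2)^{1/d}u,\qquad n=c\,(2/r)^d,\qquad m=\Big\lfloor\frac{\eta T}{4n^j}\Big\rfloor.
\]
Algorithm \IncExc{} picks an $r$-net $Y$. It shows each nonempty $B\subseteq Y$ with $|B|\le j$ for $m$ rounds, and records the click frequency $\hat f(B)$. It then commits to a set $S\subseteq Y$, $|S|\le k$, that maximizes $\hat g(S)=-\sum_{B\neq\emptyset} a_{S,B}\,\hat f(B)$.

\subsection{\TreeFit: an algorithm for tree networks}\label{sec:treefit}

Here the tree, its edge lengths and a floor $\alpha$ are known, while $\mu,q_0,q_1$ are not. In this subsection and in Section~\ref{sec:pf-tree}, implicit constants depend only on $\alpha,c,d$.

\xhdr{Coordinates.}
A tree network is a Markov random field on the unrooted tree. Delete non-document nodes of degree one, suppress nodes of degree two, and split nodes of degree above three into identical copies joined by edges of length zero. So we may assume that every internal node has degree three.

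For a node $u$ let
\[
\sigma_u^2=\mu(u)(1-\mu(u)),\qquad \xi_u=\frac{\pi(u)-\mu(u)}{\sigma_u},\qquad h_u=\sqrt{\frac{1-\mu(u)}{\mu(u)}},
\]
and let $\rho_{uv}=\E[\xi_u\xi_v]$. Since $\E[\xi_u|\xi_v]=\rho_{uv}\,\xi_v$, correlations multiply along paths. Let $H$ be the least power of two above $\alpha^{-1/2}$. A \emph{model} is a Markov random field on the tree whose parameters satisfy
\begin{equation}\label{eq:valid}
1\le h_u\le H\ \text{ for each node},\qquad 0\le\rho_{uv}\le\min(h_u/h_v,\ h_v/h_u)\ \text{ for each edge}.
\end{equation}
The upper bound on $\rho_{uv}$ says exactly that the two disagreement probabilities on the edge are nonnegative. Hence any parameters satisfying \eqref{eq:valid} define a model. The true network is a model, as \eqref{eq:small} gives $\rho_{uv}\ge0$.

For distinct documents $x,y,z$, let $v$ be their \emph{median}, the node where the paths between them meet. Define
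\[
R_{xyz}=\rho_{vx}\rho_{vy}\rho_{vz}=\sqrt{\rho_{xy}\rho_{yz}\rho_{xz}},\qquad
\omega_{xyz}=R_{xyz}\,h_v,\qquad \bar\omega_{xyz}=R_{xyz}/h_v .
\]
Note that $R_{xyz}\le\min(\rho_{xy},\rho_{yz},\rho_{xz})$. Since $\E[\xi_v^3]=h_v-1/h_v$,
\begin{equation}\label{eq:third}
\E[\xi_x\xi_y\xi_z]=\omega_{xyz}-\bar\omega_{xyz}.
\end{equation}
The \emph{statistics} of a set of documents are the numbers $h_x,\rho_{xy},\omega_{xyz}$ for distinct $x,y,z$ in the set. Each is a monomial in the parameters.

\xhdr{The design.}
Call the points of an $(\alpha/12)$-net \emph{anchors}. Assign every node to its nearest anchor, breaking ties by a fixed order of the anchors. The resulting \emph{cells} are connected subtrees. A model is \emph{cohesive} if $\rho_{xy}\ge\frac12$ whenever documents $x,y$ share a cell. The true network is cohesive: for such $x,y$, Theorem~\ref{thm:expr} gives
\[
(1-\rho_{xy})\,\alpha\le2(1-\rho_{xy})\,\sigma_x\sigma_y\le\mathrm{Var}\big(\pi(x)-\pi(y)\big)\le3D(x,y)\le\alpha/2 .
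\]

Draw the tree in the plane. This orders the documents cyclically, so that those on one side of any edge form an arc. Let $x^+$ be the next document after $x$ within the cell of $x$ (possibly $x$ itself). The \emph{design sets} are
\[
\{a,b,x\}\quad\text{and}\quad\{a,x,x^+\},\qquad\text{for all anchors $a,b$ and documents $x$}.
\]

\xhdr{The algorithm.}
Let $\delta=T^{-1/(d+2)}$. Algorithm \TreeFit{} has three steps, implemented in Section~\ref{sec:pf-tree}.
\begin{enumerate}
\item Estimate the statistics of all design sets to within $O(\delta)$.
\item Find a cohesive model that matches these estimates to within $O(\delta)$.
\item Commit to a list that is within $\delta$ of optimal for this model.
\end{enumerate}

\section{Provable scalability guarantees and discussion}\label{sec:guar}

\subsection{Any ratio below one}

\begin{theorem}\label{thm:general}
Let $\eta\in(0,1/e]$ and $d>0$, and let $j$ be as in \eqref{eq:j}. On every instance over a $(c,d)$-space, \IncExc{} achieves
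\[
\Perf\ \ge\ (1-\eta)\,\OPT-4k\,(9ck^2)^{1/d}\Big(\frac{48\log(2T^2)}{\eta^2\,T}\Big)^{1/(jd+1)}.
\]
\end{theorem}

The guarantee is statistical: \IncExc{} enumerates the $k$-subsets of the net. Even offline, beating $1-1/e$ by a constant is NP-hard \citep{Feige}.

\begin{proof}
The claimed error is $2kr$, so assume $r\le1$. Then $u\le r/2\le1$. Put $\Lambda=(3k)^j$ and $\ell=\log(2T^2)$. The parameters satisfy $\Lambda^2n^j=u^{-jd}=u\,\eta^2T/(48\ell)$. Hence $m\ge1$, so $m\ge\eta T/(8n^j)$ and
\begin{equation}\label{eq:u}
6\Lambda^2\ell/(\eta m)\le u.
\end{equation}

Let $g(S)$ be the expectation of \eqref{eq:expand}. Then $(1-\eta/4)f(S)\le g(S)\le f(S)$. Setting $\pi=0$ shows that $\sum_Ba_{S,B}=0$, so $g(S)=-\sum_Ba_{S,B}f(B)$. M\"obius inversion gives $|a_{S,B}|\le2^{|B|}$, so $\sum_B|a_{S,B}|\le\Lambda$.

At most $n^j\le T$ sets $B$ are explored, and each has $f(B)\le\OPT$. By Bernstein's inequality, with probability at least $1-1/T$ all of them satisfy $|\hat f(B)-f(B)|\le\sqrt{2\ell\,\OPT/m}+\ell/m$. On this event, the AM--GM inequality and \eqref{eq:u} give, for every candidate $S$,
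\[
|\hat g(S)-g(S)|\le\frac\eta4\,\OPT+\frac{3\Lambda^2\ell}{\eta m}\le\frac\eta4\,\OPT+\frac u2 .
\]
By Lemma~\ref{lm:swap}, some candidate has value at least $\OPT-kr$. So the chosen set has value at least $(1-3\eta/4)\,\OPT-kr-u$. Exploration takes at most $\eta T/4$ rounds. Therefore $\Perf\ge(1-\eta)\,\OPT-kr-u-1/T$, and $u+1/T\le2u\le r$.
\end{proof}

\subsection{The exact optimum}

\begin{theorem}\label{thm:tree}
Let $k\ge4$ and $d\ge1$. On every tree network with floor $\alpha$ whose documents form a $(c,d)$-space, \TreeFit{} achieves
\[
\Perf\ \ge\ \OPT-O\left(\frac{k^3+\log^4T}{T^{1/(d+2)}}\right),
\]
where the constant depends only on $\alpha,c,d$. Its running time is polynomial in $|V|$, $k$ and $T$.
\end{theorem}

No assumption is made on the shape of the tree or on gaps between lists, and edge correlations may be arbitrarily close to, or equal to, $0$ or $1$.

\subsection{Limits on better benchmarks}

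\begin{theorem}\label{thm:lower}
Fix $k\geq1$, $d>0$ and the covering constant $c=k$. For all large $T$ and every algorithm, each of the following holds on some $(c,d)$-space, with implicit constants depending only on $k,d$.
\begin{itemize}
\item[(a)] There is an instance with a unique greedy ranking, which is optimal, on which $\Perf\le\OPT-\Omega(T^{-1/(kd+2)})$.
\item[(b)] If $1\le i\le k$ and $\eta\le4^{-i}/8$, there is an instance on which $\Perf\le(1-\eta)\,\OPT-\Omega(T^{-1/(id+1)})$.
\item[(c)] There is a tree network with floor $\frac14$ on which $\Perf\le\OPT-\Omega(T^{-1/(d+2)})$.
\end{itemize}
\end{theorem}

Part (a) concerns the conjecture of \citet[Section~7.2]{SRG}. It shows that no guarantee against the greedy optimum that is uniform over instances can avoid the dimension $kd$. Bounds with instance-dependent constants are not excluded. By part (b), the multiplier $j$ in Theorem~\ref{thm:general} must be $\Omega(\min(k,\log\frac1\eta))$. By part (c), the exponent in Theorem~\ref{thm:tree} is optimal.

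\section{Proof of Theorem~\ref{thm:tree} (the exact optimum on tree networks)}\label{sec:pf-tree}

We show that the design statistics control all statistics, that these control the value of every list, and that the design is cheap to measure.

The first two steps compare two models, and primes refer to the second. Both comparisons are inequalities between continuous functions of the parameters. Raising zero edge correlations slightly preserves \eqref{eq:valid} and cohesion, so in proving them we assume that all correlations are positive.

\begin{claim}\label{cl:mono}
Let $a=\prod_ib_i^{e_i}$ and $a'=\prod_i(b_i')^{e_i}$, where $b_i,b_i'>0$ and $|e_i|\le1$. If $a\le Kb_i$ and $a'\le Kb_i'$ for all $i$, then $|a-a'|\le K\sum_i|b_i-b_i'|$.
\end{claim}
\begin{proof}
Let $b_i(t)=b_i^{1-t}(b_i')^t$ and $a(t)=\prod_ib_i(t)^{e_i}=a^{1-t}(a')^t$. Then $a(t)\le Kb_i(t)$, so $|\dot a|\le K\sum_i|\dot b_i|$. Integrate over $[0,1]$, noting that each $b_i(t)$ is monotone.
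\end{proof}

\subsection{From the design to all triples}

\begin{lemma}\label{lm:design}
If two cohesive models agree within $\delta$ on the statistics of the design sets, then they agree within $O(\delta)$ on all statistics.
\end{lemma}
\begin{proof}
For any nodes, $\rho_{ux}\ge\rho_{uy}\,\rho_{yx}$. So by cohesion, replacing a document $x$ by one from the same cell changes each $\rho_{ux}$ by a factor of at most $2$. We also use the following property of the cyclic order.
\begin{itemize}
\item[$(*)$] If a cell has documents in two given branches at an internal node $v$, then it contains a pair $\{w,w^+\}$ with one member in each of these branches.
\end{itemize}
Indeed, the branches at $v$ cut the documents of the cell into at most three arcs, and any two nonempty ones are adjacent.

Every $h_x$ is a design statistic. Consider a pair $x,y$. If they lie in different cells, with anchors $a,b$, then some node lies on all paths from $\{x,a\}$ to $\{y,b\}$. So $\rho_{xy}=\rho_{xb}\,\rho_{ay}/\rho_{ab}$, and Claim~\ref{cl:mono} applies with $K=4$. Suppose they share a cell with anchor $a$. If $a\in\{x,y\}$, the pair is in the design. Otherwise apply $(*)$ at the median $v$ of $a,x,y$, to the branches of $x$ and $y$. Computing $\rho_{av}^2$ in two ways gives
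\[
\rho_{xy}=\frac{\rho_{ax}\,\rho_{ay}\,\rho_{ww^+}}{\rho_{aw}\,\rho_{aw^+}},
\]
and Claim~\ref{cl:mono} applies with $K=2$. Thus all $\rho_{xy}$ agree within $O(\delta)$. So do all $R_{xyz}$, by the claim with $K=1$.

Now consider a triple $x,y,z$ with median $v$, and let $C$ be the cell of $v$. Any other cell lies within a single branch at $v$. Replace each of $x,y,z$ that is outside $C$ by its anchor. If at most one of them is in $C$, the result is a design set. If exactly two are in $C$, replace these two by the pair from $(*)$. If all three are in $C$, replace by the anchor of $C$ the one in the same branch as that anchor, and replace the other two by the pair from $(*)$.

In each case we obtain a design set $\tau$, and every replacement stays in its own cell and its own branch. So $\tau$ has median $v$ and $R_{xyz}\le8R_\tau$. Hence $\omega_{xyz}=\omega_\tau R_{xyz}/R_\tau$, and Claim~\ref{cl:mono} applies with $K=8H$.
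\end{proof}

\subsection{From triples to all lists}

\begin{lemma}\label{lm:local}
If two models agree within $\delta$ on the statistics of a set $S$ with $|S|\le k$, then $|F(S)-F'(S)|=O(k^3\delta)$.
\end{lemma}
\begin{proof}
We join the two models by a path along which moments of order at most three move little, and bound the derivative of $F(S)$ by the derivatives of these moments.

\xhdr{The path.}
Interpolate every parameter geometrically, as in Claim~\ref{cl:mono}. The constraints \eqref{eq:valid} are linear in the logarithms, so this gives a model for each $t\in[0,1]$. Write $\E_t$ for its expectation, which is smooth in $t$.

Each of $h_x,\rho_{xy},\omega_{xyz},\bar\omega_{xyz}$ is a monomial, hence monotone in $t$. For $x,y,z\in S$ each changes by $O(\delta)$ in total. For $\bar\omega_{xyz}=\rho_{xy}\rho_{yz}\rho_{xz}/\omega_{xyz}$ this follows from Claim~\ref{cl:mono} with $K=1$. By \eqref{eq:third}, every moment of $\pi$ of order at most three is a function of these quantities with bounded derivatives. Therefore, for $B\subseteq S$ with $|B|\le3$,
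\begin{equation}\label{eq:var}
M_B(t):=\sum_{B'\subseteq B}\Big|\frac{d}{dt}\,\E_t\prod_{x\in B'}\pi(x)\Big|
\qquad\text{satisfies}\qquad\int_0^1M_B(t)\,dt=O(\delta).
\end{equation}

\xhdr{Affine proxies.}
Fix $t_0$ and put $\chi_x=\pi(x)-\E_{t_0}[\pi(x)]$. For any node $v$ and any $A\subseteq S$, we claim that there is $\gamma\in[0,1]$ such that
\[
L=\E_{t_0}[\mathbf 1_{Z_A}]-\gamma\sum_{x\in A}\chi_x
\qquad\text{satisfies}\qquad \E_{t_0}[L\,|\,\pi(v)]=\E_{t_0}[\mathbf 1_{Z_A}\,|\,\pi(v)].
\]
Call $L$ the \emph{proxy} of $\mathbf 1_{Z_A}$ at $v$. The two sides have equal means, so it suffices to match their changes from $\pi(v)=0$ to $\pi(v)=1$. Edge correlations are nonnegative, so the two conditional laws can be coupled, edge by edge away from $v$, as vectors $\pi^0\le\pi^1$. The right side drops by the probability that $\pi^0$ vanishes on $A$ and $\pi^1$ does not. The left side drops by $\gamma\sum_{x\in A}\Pr[\pi^0(x)\ne\pi^1(x)]$. By the union bound, a suitable $\gamma\in[0,1]$ exists.

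\xhdr{The derivative.}
We may assume $|S|\ge2$. Take the subtree spanned by $S$, suppress nodes of degree two, and root it at a document $x_0\in S$, with child $v_0$. For $v\neq x_0$, let $I_v$ indicate that $\pi$ vanishes on the documents of $S$ in the subtree of $v$, and let $\bar I_v$ indicate that it vanishes on the rest of $S$. Let $L_v,\bar L_v$ be their proxies at $v$, and let $W_v=I_v-L_v$. For a leaf $v$ we have $W_v=0$.

Let $v$ be internal, with children $v_1,v_2$, and put $U_v=L_{v_1}L_{v_2}-L_v$. Since $I_v=I_{v_1}I_{v_2}$, $\bar I_{v_1}=I_{v_2}\bar I_v$ and $\bar I_{v_2}=I_{v_1}\bar I_v$,
\begin{equation}\label{eq:rec}
W_v\bar I_v=U_v\bar L_v+W_{v_1}\bar I_{v_1}+W_{v_2}\bar I_{v_2}
+\big[\,U_v(\bar I_v-\bar L_v)-W_{v_1}W_{v_2}\bar I_v\,\big].
\end{equation}
The three branches at $v$ are independent given $\pi(v)$. By this and the Markov property, each of $W_{v_1}$, $W_{v_2}$, $U_v$ and $\bar I_v-\bar L_v$ has conditional mean zero given $\pi(v)$ at $t=t_0$. So these conditional means are $O(|t-t_0|)$. The conditional mean of each term in the bracket factorizes and contains two such factors. Hence the expectation of the bracket has derivative zero at $t_0$.

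Now write $\mathbf 1_{Z_S}=L_{v_0}\bar I_{v_0}+W_{v_0}\bar I_{v_0}$ and unroll \eqref{eq:rec}. At $t=t_0$ we get
\[
\frac d{dt}\E_t[\mathbf 1_{Z_S}]=\frac d{dt}\E_t[Q],\qquad
Q=L_{v_0}\,(1-\pi(x_0))+\sum_{v\text{ internal}}\big(L_{v_1}L_{v_2}\bar L_v-L_v\bar L_v\big).
\]
The polynomial $Q$ is a sum of at most $2k$ products. Each is a product of affine forms in disjoint sets of the variables $\chi_x$, with coefficients in $[-1,1]$, so its own coefficients lie in $[-1,1]$. A cubic monomial $\chi_x\chi_y\chi_z$ occurs only in the term where $v$ is the median of $x,y,z$. Also, the derivative of $\E_t\prod_{x\in B}\chi_x$ at $t_0$ is at most $M_B(t_0)$ in absolute value. Thus, for every $t_0$,
\[
\Big|\frac d{dt}\E_t[\mathbf 1_{Z_S}]\Big|_{t=t_0}\le\sum_{|B|=3}M_B(t_0)+2k\sum_{|B|\le2}M_B(t_0),
\]
with both sums over $B\subseteq S$. Integrate over $t_0$ and apply \eqref{eq:var}.
\end{proof}

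\subsection{Measuring the design}

\begin{lemma}\label{lm:measure}
Let $k\ge4$, $d\ge1$ and $\delta=T^{-1/(d+2)}$. With probability at least $1-1/T$, all design statistics can be estimated to within $O(\delta)$ in $O(\delta^{-(d+1)}\log^4T)$ rounds.
\end{lemma}
\begin{proof}
Let $\TT\subseteq X^3$ consist of the ordered triples, with repetitions allowed, whose entries come from a single design set. Give $X^3$ the maximum metric. We claim that for each $r\in(0,1]$, $\TT$ is covered by $O(r^{-d})$ balls of radius $r$.

There are $O(1)$ anchors, so it suffices to cover the pairs $(x,x^+)$. Take an $r$-net of size $N=O(r^{-d})$. Partition the tree into $N$ connected parts by nearest net point, breaking ties as before. Then $N-1$ edges join different parts. Every edge lies on at most two of the paths from $x$ to $x^+$, because these paths stay within their cells and each side of an edge is an arc. So at most $2N$ pairs $(x,x^+)$ have their members in different parts. Every other pair is within $r$ of $(y,y)$ for a net point $y$. This proves the claim.

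Let $J=\lceil\log_2(12/\delta)\rceil$. For $i=0,\dots,J$ let $\TT_i$ be a $2^{-i}$-net of $\TT$, so that $|\TT_i|=O(2^{id})$. For $i\ge1$, give each triple in $\TT_i$ a parent in $\TT_{i-1}$ at distance at most $2^{1-i}$. Change one entry at a time, and apply Lemma~\ref{lm:swap} with $\lambda=2$ (Theorem~\ref{thm:expr}). This writes the difference in $F$ between a triple and its parent as a signed sum of six probabilities. Each is at most $4\cdot2^{-i}$, and each is the click probability of the last entry in a list of length four. On $\TT_0$, $F$ is observed directly.

Estimate each of these $O(\delta^{-d})$ probabilities to within $\delta/(12J+2)$, with total failure probability $1/T$. By Bernstein's inequality, and since $2^{-i}=\Omega(\delta)$, each probability at level $i$ needs $O(2^{-i}J^2\delta^{-2}\log T)$ rounds. As $d\geq1$, the total is
\[
\sum_{i=0}^JO\big(2^{i(d-1)}J^2\delta^{-2}\log T\big)=O\big(\delta^{-(d+1)}\log^4T\big).
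\]
Summing along chains of parents gives $F$ on $\TT_J$ to within $\delta/2$. Passing to the nearest point of $\TT_J$ costs at most $6\cdot2^{-J}\le\delta/2$. So $F$ is known to within $\delta$ on every subset of every design set.

These values determine the moments of $\pi$ on each design set linearly. After clipping the estimated means to $[\alpha,\frac12]$, we obtain $h_x$, $\rho_{xy}$ and $\kappa=\E[\xi_x\xi_y\xi_z]$ to within $O(\delta)$. The function $\min(\sqrt{s_1s_2s_3},s_1,s_2,s_3)$ is Lipschitz on $[0,1]^3$, and equals $R=R_{xyz}$ at the three true correlations. Applying it to the clipped estimates gives $R$ to within $O(\delta)$. Finally, by \eqref{eq:third}, $\omega_{xyz}=\frac12\big(\kappa+\sqrt{\kappa^2+4R^2}\big)$, which is Lipschitz in $(\kappa,R)$.
\end{proof}

\subsection{Putting the pieces together}

We may assume that $|X|\ge k$, that $\delta\le1/H$, and that Step~1 takes at most $T$ rounds; otherwise the theorem is trivial. Step~1 is Lemma~\ref{lm:measure}. Suppose that it succeeds.

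Step~2 is a linear program in the logarithms of the parameters. The constraints are \eqref{eq:valid}, cohesion, and an interval of radius $O(\delta)$ around the estimate of each design statistic. Nonpositive lower endpoints are dropped, and the logarithms of the others can be rounded outward. To see that the program is feasible, replace each true edge correlation $\rho$ by $\max(\rho,\delta)$. This preserves \eqref{eq:valid} and cohesion. A statistic that involves a modified edge lies in $[0,H\delta]$ before and after, so no statistic moves by more than $H\delta$. By Lemmas~\ref{lm:design} and~\ref{lm:local}, any solution predicts $F(S)$ to within $O(k^3\delta)$ for all $|S|\le k$.

Step~3 is a dynamic program in the fitted model. Subdivide an edge by a copy of one endpoint, and root the tree there. Let $N$ be the number of nodes. The \emph{profile} of a set $A$ of documents below a node $v$ is the pair $(\Pr[Z_A|\pi(v)=0],\,\Pr[Z_A|\pi(v)=1])$. At a leaf, keep the empty set and the singleton. At an internal node, form all unions of size at most $k$ of sets kept at the two children. Keep one union for each size and each square of a $(\delta/N)$-grid of profiles. A parent's profile is obtained from those of its children by convex combinations and products of numbers in $[0,1]$, so rounding errors only add up. Hence the best set kept at the root is within $\delta$ of optimal.

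All three steps take polynomial time. The final list has value at least $\OPT-O(k^3\delta)$. Step~1 uses an $O(\delta^{-(d+1)}\log^4T/T)=O(\delta\log^4T)$ fraction of the rounds, and fails with probability at most $1/T\le\delta$. \qed

\section{Proof of Theorem~\ref{thm:lower} (lower bounds)}\label{sec:pf-lower}

In each part, $\eps$ is the stated power of $T$ times a sufficiently small constant that depends on $k,d$. Let $n=\lfloor(4\eps)^{-d}\rfloor$. The space consists of at most $k$ groups of at most $n$ documents, with distance $4\eps$ within a group. It is covered by $k$ balls of radius $r\ge4\eps$, and by $kn\le kr^{-d}$ balls of any smaller radius $r$. A hidden parameter $\theta$ is drawn uniformly, and it suffices to bound the average loss.

\xhdr{Part (a).}
Take $k$ groups of $n$ documents, with distance $1$ between groups. Let $\theta=\{\theta_1,\dots,\theta_k\}$ contain one document from each group. Users are of four types.
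\begin{enumerate}
\item For each group, with probability $1/(4k)$, exactly that group is relevant.
\item With probability $\eps$, the bits are independent and fair, conditioned on an odd sum over $\theta$.
\item For each $i$, with probability $2^{-i}\eps/T$, only $\theta_i$ is relevant.
\item Otherwise nothing is relevant.
\end{enumerate}
Every $Z_S$ has probability at least $\frac12$, and two documents of a group disagree with probability at most $2\eps$. So this is an instance. If $|S|\le k$ and $S$ meets $g$ groups, then
\[
f(S)=\frac g{4k}+\eps\,(1-2^{-|S|})+\eps\,2^{-k}\,\mathbf 1[S=\theta]+\frac\eps T\sum_{i:\ \theta_i\in S}2^{-i}.
\]
Hence $(\theta_1,\dots,\theta_k)$ is the unique greedy ranking, and every set other than $\theta$ is worse by at least $\eps2^{-k}$.

Turning type~3 into type~4 changes the law of the whole run by at most $\eps$ in total variation. Do so, and let $\PP_0$ be obtained by also dropping the parity condition. The feedback then has the same law as under $\PP_0$ unless the list is an ordering of $\theta$. In that case only two outcomes are affected: a click in slot $k$, and no click. Their probabilities are at least $1/(4k)$ and $\frac12$, and move by $\eps2^{-k}$. So the KL divergence for such a round is at most $(4k+2)\,4^{-k}\eps^2\le2\eps^2$.

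Under $\PP_0$ the set $\theta$ is shown in at most $T/n^k$ rounds on average. By the chain rule and the inequalities of Pinsker and Jensen, the average fraction of rounds in which $\theta$ is shown on its own instance is at most $n^{-k}+\eps\sqrt{T/n^k}+\eps\le\frac12$. So the average loss is at least $\eps2^{-k-1}$.

\xhdr{Part (b).}
Take one group of $n$ documents, and let $\theta$ be a $k$-subset. A user is \emph{active} with probability $\eps$, and otherwise nothing is relevant. An active user marks each document independently with probability $i/k$. Marked documents get independent fair bits, and the others get $0$. If exactly $i$ documents of $\theta$ are marked, their bits are conditioned on an odd sum. This is an instance, as all conditional click probabilities are at most $2\eps$. Let $\PP_0$ omit the parity condition.

Call a list a \emph{hit} if it contains at least $i$ documents of $\theta$. The bits on any other list have the same law as under $\PP_0$, so its value is at most $\eps v$, where $v=1-(1-\frac i{2k})^k$. On the other hand $f(\theta)=\eps(v+\gamma)$, where Stirling's formula gives
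\[
\gamma=2^{-i}\,\Pr[\mathrm{Bin}(k,i/k)=i]\ge2^{-i}/\sqrt{8i}\ge4\eta .
\]
A fixed list is a hit with probability at most $\beta=\binom ki(k/n)^i$. Couple the run with a run under $\PP_0$, so that they agree until a hit is shown to an active user. The lists under $\PP_0$ are independent of $\theta$. So the list in any given round is a hit with probability at most $(\eps T+1)\beta\le\gamma/4$. Every list has value at most $\eps$. On average, therefore, $\Perf\le\eps(v+\gamma/4)$, whereas $(1-\eta)\,\OPT\ge\eps(v+3\gamma/4)$.

\xhdr{Part (c).}
The root has mean $\frac12$ and $k$ children at distance $1$, each independent of it. Of these, $k-1$ are documents of mean $\frac12$. The last is a node $v$ of mean $\frac14$, with $n$ leaves at distance $2\eps$. These leaves have $q_1=0$ and $q_0=\eps$, except that a hidden leaf $\theta$ has $q_0=2\eps$. Let $\PP_0$ be the network with no exception. All of these are tree networks with floor $\frac14$.

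A list with $s\ge1$ leaves of $v$ has $F\ge\frac34\,2^{s-k}(1-2\eps)^s$, and a list with none has $F\ge2^{1-k}$. The best list has $F\le\frac34\,2^{1-k}$. So for $\eps\le\frac1{16}$, a list with $s\ne1$ loses at least $2^{-k-1}$ in every one of these networks. If $\theta$ is present in the network, any list that omits it loses at least $\eps2^{-k}$.

If under $\PP_0$ the expected number of rounds with $s\ge2$ exceeds $\eps T$, then $\PP_0$ is the required network. Suppose not. A round that omits $\theta$ contributes nothing to the KL divergence from $\PP_0$. A round that shows $\theta$ with $s=1$ contributes $O(\eps^2)$, even if all displayed bits are revealed. A round that shows it with $s\ge2$ contributes $O(\eps)$, even if $\pi(v)$ is revealed as well. So the divergence is $O(k\eps^2T/n)$ on average over $\theta$. As in part (a), the average fraction of rounds that show $\theta$ is at most $k/n+O(\eps\sqrt{kT/n})\le\frac12$, and the average loss is at least $\eps2^{-k-1}$. \qed

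\section{Further directions}

The main question left open is the dimension needed for ratio $1-\eta$ on general instances. The multiplier of $d$ lies between $\Omega(\min(k,\log\frac1\eta))$ and $O(\sqrt{k\log(1/\eta)})$, and we do not know whether it can be independent of $k$. For tree networks, it would be good to extend Theorem~\ref{thm:tree} to $k\in\{2,3\}$ and $d<1$, and to remove its dependence on the floor $\alpha$, as Theorem~\ref{thm:expr} does for expressiveness.

\end{document}
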